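# On a Sharp Inequality Between the Quantile and Spacing Estimators of Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bernstein quantile estimator of entropy is a smoothed spacing estimator. It lies between that estimator and the logarithm of the sample range, and we ask how much of this gap the smoothing must close. For every sample of $n$ distinct values and every degree $2\le m<n$, it closes at least the fraction $2/(m+1)$, and this fraction is best possible. The inequality is a finite-dimensional form of Onofri's inequality on the sphere. The same constant holds for power functionals with exponent in $[0,2]$ and for Husimi functions of positive definite matrices. For each negative exponent it fails when $m$ is large. We deduce a finite-sample lower bound on the bias, for densities with bounded support and finite entropy, when $m$ is a proper divisor of $n-1$.

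**Keywords:** entropy estimator, Bernstein polynomial, spacings, Onofri inequality, Wehrl entropy.

## 1 Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ with quantile function $Q$. When $f$ is positive on its supporting interval, its entropy may be written as

$$H_f=-\int f(x)\log f(x)\,dx=\int_0^1\log Q'(p)\,dp. \tag{1.1}$$

Vasicek (1976) and Van Es (1992) estimated $Q'$ by spacings, and Bouzebda *et al.* (2013) used smooth estimators of $Q'$. Chaubey and Vu (2020) compared these two approaches by simulation with their own estimators, which smooth a histogram by Poisson weights. For the smooth quantile estimator they chose the Bernstein polynomial, which smooths the spacings by binomial weights.

Both sets of weights are doubly stochastic. By Jensen's inequality, smoothing can therefore only raise the plug-in entropy of the histogram or of the spacings. This suggests a question about each individual sample: *by how much must the estimate rise?* For Poisson weights an answer can be read off from a theorem of De Palma (2018), as explained in Remark 3.1. We have not found the question considered for the quantile estimator, and we answer it here.

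The closest earlier results lie outside entropy estimation.

- In degree $m=2$ our inequality reads $I^3\ge A^2G$ for the identric, arithmetic and geometric means of two numbers. This follows from Sándor (1991).
- Its quadratic approximation follows from the spectrum of the Bernstein–Durrmeyer operator (Derriennic 1981; see also Diaconis *et al.* 2008). Such variance bounds do not determine entropy bounds in general (Caputo *et al.* 2024), and Remark 2.1 gives an example close to our setting.
- Its limit as $m\to\infty$ is the rotationally symmetric case of the inequality of Onofri (1982). Berman (2010) extended Onofri's inequality in a different direction, bounding Toeplitz determinants by the Dirichlet energy of the symbol.
- Bernstein polynomials are Husimi functions of diagonal matrices. Lieb and Solovej (2014) found the extreme values of convex functionals of Husimi functions for a given trace. Abreu (2026) showed that, for a given spectrum, an ordered diagonal matrix is extremal. Our result bounds that extremal value by the determinant and the trace, with the best constant in every dimension.

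The paper is organized as follows. Section 2 proves the inequality and its extensions. Section 3 compares the estimators on an exact example and derives the bound on the bias.

## 2 A Sharp Inequality for the Quantile Estimator

Let $\hat Q_n$ be the empirical quantile function, with $\hat Q_n(0)=X_{(1)}$. For $2\le m<n$ put

$$\xi_i=\hat Q_n(i/m),\qquad D_i=\xi_i-\xi_{i-1},\qquad R=X_{(n)}-X_{(1)}.$$

Write $b(i,m,p)=\binom mi p^i(1-p)^{m-i}$. For $q\in(0,\infty)^m$ define

$$Bq(p)=\sum_{i=1}^m q_i\,b(i-1,m-1,p),\qquad \bar q=\frac1m\sum_{i=1}^m q_i=\int_0^1Bq(p)\,dp .$$

The derivative of the Bernstein polynomial $\sum_i\xi_i\,b(i,m,p)$ is $Bq$ with $q_i=mD_i$, and then $\bar q=R$. The quantile estimator of Chaubey and Vu (2020, equation (3.4)) and its unsmoothed version are thus

$$\hat H_f^{Quantile}=\int_0^1\log Bq(p)\,dp,\qquad \hat H_f^{Spacing}=\frac1m\sum_{i=1}^m\log(mD_i). \tag{2.1}$$

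The second is an estimator of Vasicek's type with non-overlapping spacings. Jensen's inequality gives $\hat H_f^{Spacing}\le\hat H_f^{Quantile}\le\log R$.

**Theorem 2.1.** *Assume that*

- *$2\le m<n$,*
- *the observations are distinct.*

*Then*

$$\hat H_f^{Quantile}\ \ge\ \frac{m-1}{m+1}\,\hat H_f^{Spacing}+\frac2{m+1}\,\log R, \tag{2.2}$$

*with equality if and only if $D_1=\dots=D_m$. For no such $m$ and $n$ can the weight $2/(m+1)$ on $\log R$ be increased in this convex combination.*

*Proof.* For a positive vector $q$ of any length, let $\Delta(q)$ be the logarithm of the ratio of its arithmetic and geometric means. We must show that, for $q\in(0,\infty)^m$,

$$\log\bar q-\int_0^1\log Bq\,dp\le\frac{m-1}{m+1}\,\Delta(q). \tag{2.3}$$

We raise the degree one step at a time. Define a vector $q^+$ of length $m+1$ by

$$q_0^+=q_1,\qquad q_j^+=\frac{jq_j+(m-j)q_{j+1}}m\quad(1\le j<m),\qquad q_m^+=q_m .$$

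Multiplying $Bq$ by $p+(1-p)$ gives $Bq=\sum_{j=0}^mq_j^+b(j,m,p)$. So $q^+$ represents the same polynomial as $q$, and it has the same mean. We claim that

$$\frac m{m+2}\,\Delta(q^+)\le\frac{m-1}{m+1}\,\Delta(q), \tag{2.4}$$

with strict inequality if $m\ge3$ and $q$ is not constant.

Suppose the claim holds, and let $q^{(M)}$ be the vector of length $M$ obtained by repeating the step. Then $\frac{M-1}{M+1}\Delta(q^{(M)})$ is non-increasing in $M$. By Jensen's inequality, the left side of (2.3) is at most $\Delta(q^{(M)})$ for every $M$. Letting $M\to\infty$ proves (2.3). If $q$ is not constant, neither is any $q^{(M)}$, so (2.3) is strict.

To prove (2.4), put $u_i=\log q_i$ and

$$\Lambda_j=\log q_j^+-\frac jm u_j-\frac{m-j}m u_{j+1},\qquad 1\le j<m.$$

Summation gives $(m+1)\{\Delta(q)-\Delta(q^+)\}=\sum_j\Lambda_j$. Hence (2.4) is equivalent to

$$G(u):=\sum_{j=1}^{m-1}\Lambda_j-\frac2m\,\Delta(q)\ge0 .$$

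For $m=2$, $G$ vanishes identically, so let $m\ge3$. The function $G$ is unchanged when $q$ is rescaled, and it vanishes at constant vectors. It suffices to show that $G$ attains its minimum and has no other critical points.

*Analysis of the minimum.* Since $q_j^+\ge\max(q_j,q_{j+1})/m$,

$$\Lambda_j+\log m\ge\max\Big\{\frac jm(u_{j+1}-u_j),\ \frac{m-j}m(u_j-u_{j+1})\Big\}.$$

Let $u_k$ be the largest coordinate. Use the first term for $j<k$ and the second for $j\ge k$. These terms add up to $u_k-\bar u$. Also $\Delta(q)\le u_k-\bar u$, so

$$G(u)\ge\Big(1-\frac2m\Big)(\max_iu_i-\bar u)-m\log m .$$

Thus $G$ tends to infinity on the hyperplane $\bar u=0$, and its minimum is attained.

*Analysis of the critical points.* Let $q$ be a critical point, scaled so that $\bar q=1$. Put $z_0=z_m=0$ and

$$z_j=\frac{j(m-j)(q_j-q_{j+1})}{jq_j+(m-j)q_{j+1}},\qquad 1\le j<m .$$

We have $\partial\Lambda_j/\partial u_j=-\partial\Lambda_j/\partial u_{j+1}=z_j/m$ and $\partial\Delta/\partial u_i=(q_i-1)/m$. The critical point equations are therefore

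$$q_i=1+\frac m2(z_i-z_{i-1}),\qquad 1\le i\le m. \tag{2.5}$$

Summing over $i>j$ and using $q_i>0$ gives $z_j<2(m-j)/m$ for $1\le j<m$.

Suppose that some $z_j$ is positive. We move a family of barriers until it touches $z$, in the manner of the sliding method (Berestycki and Nirenberg 1991). For $a>0$ and $0\le i\le m$ let

$$\zeta_i(a)=\frac{2i(m-i)}{(m-1)(i+a)}=\frac2{m-1}\Big\{m+a-i-\frac{a(m+a)}{i+a}\Big\}.$$

For $1\le i<m$, this decreases from $2(m-i)/(m-1)>z_i$ to $0$ as $a$ runs over $(0,\infty)$. Hence there are $a>0$ and $1\le j<m$ such that $z_i\le\zeta_i(a)$ for all $i$ and $z_j=\zeta_j(a)$. Put

$$c_i=1+\frac m2\{\zeta_i(a)-\zeta_{i-1}(a)\}=\frac1{m-1}\Big\{\frac{ma(m+a)}{(i+a)(i+a-1)}-1\Big\}.$$

By (2.5), $q_j\ge c_j$ and $q_{j+1}\le c_{j+1}$.

Write $y=j+a>1$ and $\alpha=(m-1)y-2j$, which is positive because $m\ge3$. By the definition of $z_j$, the equation $z_j=\zeta_j(a)$ says that $\alpha q_j=(\alpha+2m)q_{j+1}$. Consequently

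$$\alpha c_j-(\alpha+2m)c_{j+1}\le0. \tag{2.6}$$

On the other hand,

$$\begin{aligned}
(m-1)\{\alpha c_j-(\alpha+2m)c_{j+1}\}
&=\frac{ma(m+a)}y\Big\{\frac\alpha{y-1}-\frac{\alpha+2m}{y+1}\Big\}+2m\\
&=\frac{2m}{y^3-y}\big\{a(m+a)(m-a-3j)+y^3-y\big\}\\
&=\frac{2m}{y^3-y}\big\{a\,[m^2-3j(m-j)-1]+j^3-j\big\}.
\end{aligned}$$

This is positive, since $m^2-3j(m-j)\ge m^2/4>1$. It contradicts (2.6), so $z_j\le0$ for all $j$.

Reversing the order of the $q_i$ preserves $G$ and replaces $z_j$ by $-z_{m-j}$. Hence also $z_j\ge0$ for all $j$, and $q$ is constant. This proves (2.4).

*Analysis of the constant.* Every positive vector $q$ arises from some sample. Take $q_i=1+\varepsilon(2i-m-1)$, for which $Bq(p)=1+\varepsilon(m-1)(2p-1)$. As $\varepsilon\to0$,

$$\log\bar q-\int_0^1\log Bq\,dp\sim\frac{(m-1)^2}6\,\varepsilon^2,\qquad \Delta(q)\sim\frac{m^2-1}6\,\varepsilon^2 .$$

The ratio tends to $(m-1)/(m+1)$, which completes the proof. □

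**Remark 2.1.** *The constant cannot be inferred from the spectrum.* The step $q\mapsto q^+$ from length 2 to length 3 contracts both the variance and $\Delta$ by the factor $2/3$. Its adjoint,

$$(q_1,q_2,q_3)\mapsto\big((2q_1+q_2)/3,\ (q_2+2q_3)/3\big),$$

has the same variance factor. Yet at $q=(6,2,1)$ it reduces $\Delta$ only from $0.2703$ to $0.1845$, a ratio larger than $2/3$.

The logarithmic inequality implies many others. Passing between divergences through an integral representation is a familiar device; see Choi *et al.* (1994).

**Theorem 2.2.** *Assume that $m\ge2$ and that $\Phi\in C^2(0,\infty)$ satisfies*

$$\Phi''(x)=\kappa+\int_{[0,\infty)}\frac{\mu(dt)}{(x+t)^2} \tag{2.7}$$

*for a constant $\kappa\ge0$ and a positive measure $\mu$. Then, for all $q\in(0,\infty)^m$,*

$$\int_0^1\Phi(Bq)\,dp-\Phi(\bar q)\le\frac{m-1}{m+1}\Big\{\frac1m\sum_{i=1}^m\Phi(q_i)-\Phi(\bar q)\Big\}. \tag{2.8}$$

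*The factor is best possible unless $\Phi$ is affine.*

*Proof.* Neither side changes when an affine function is added to $\Phi$. Since $B(q+t)=Bq+t$, applying (2.3) to $q+t$ proves (2.8) for

$$\Psi_t(x)=\frac{x-\bar q}{\bar q+t}-\log\frac{x+t}{\bar q+t}\ge0,\qquad t\ge0.$$

As $t\to\infty$, $t^2\Psi_t(x)\to(x-\bar q)^2/2$ uniformly on compact sets, so (2.8) also holds for this quadratic. Taylor's formula and Tonelli's theorem give

$$\Phi(x)-\Phi(\bar q)-\Phi'(\bar q)(x-\bar q)=\frac\kappa2(x-\bar q)^2+\int\Psi_t(x)\,\mu(dt),$$

and (2.8) follows by integration. If $\Phi$ is not affine, then $\Phi''(1)>0$, and the linear vectors used above show that the factor is sharp. □

Since $\int (Q')^\gamma dp=\int f^{1-\gamma}dx$, powers of $Bq$ lead to estimators of the Rényi entropy of order $1-\gamma$. The next theorem shows that Shannon's entropy, the case $\gamma=0$, is an endpoint for our inequality.

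**Theorem 2.3.** *Let $\eta_m(\gamma)$ be the least factor that can replace $(m-1)/(m+1)$ in (2.8) when $\Phi''(x)=x^{\gamma-2}$.*

- *If $0\le\gamma\le2$, then $\eta_m(\gamma)=(m-1)/(m+1)$ for all $m\ge2$.*
- *If $\gamma<0$, then $m\{1-\eta_m(\gamma)\}\to0$ as $m\to\infty$.*

*Proof.* For $0<\gamma<2$, (2.7) holds with $\kappa=0$ and $\mu(dt)$ proportional to $t^{\gamma-1}dt$. For $\gamma=0$ take a unit mass at $0$, and for $\gamma=2$ take $\kappa=1$ and $\mu=0$. This proves the first part.

For the second part, let $g$ be smooth and positive on $[0,1]$, and let $q_i$ be its average over $[(i-1)/m,\,i/m]$. Then $Bq(p)=\mathbb E\,g((N+U)/m)$, where $N$ is binomial$(m-1,p)$ and $U$ is an independent uniform variable on $(0,1)$. Taylor expansion gives, uniformly in $p$,

$$Bq=g+\frac1{2m}\{p(1-p)g'\}'+O(m^{-3/2}).$$

Integrating by parts, we obtain for smooth $\Phi$

$$\int_0^1\Phi(Bq)\,dp=\int_0^1\Phi(g)\,dp-\frac1{2m}\int_0^1p(1-p)\Phi''(g)g'^2\,dp+O(m^{-3/2}), \tag{2.9}$$

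whereas $m^{-1}\sum_i\Phi(q_i)=\int\Phi(g)\,dp+O(m^{-2})$.

Now let $\gamma<0$. We may take $\Phi(x)=x^\gamma$. Writing $g=h^{2/\gamma}$ with $h$ non-constant, we get

$$\limsup_{m\to\infty}m\{1-\eta_m(\gamma)\}\le\frac{2(\gamma-1)}\gamma\cdot\frac{\int p(1-p)h'^2\,dp}{\int h^2\,dp-(\int g\,dp)^\gamma}. \tag{2.10}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For small $\tau>0$ put

$$\varepsilon=\tau^{1-\gamma},\qquad h(p)=\varepsilon+(1-\varepsilon)\,\chi(\log p/\log\tau).$$

The numerator of the last fraction in (2.10) is at most $\int\chi'^2/\log(1/\tau)$. Its denominator is at least $1-\tau-\tau^2$, because $h=1$ on $[\tau,1]$ and $h=\varepsilon$ on $[0,\tau^2]$. Letting $\tau\to0$ shows that the upper limit is at most $0$. Finally, $\eta_m(\gamma)\le1$ by Jensen's inequality. □

**Remark 2.2.** *Theorem 2.1 is a finite form of Onofri's inequality.* Insert (2.9), with $\Phi=-\log$ and $g=e^u$, into (2.3), and let $m\to\infty$. This gives

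$$\log\int_0^1e^u\,dp-\int_0^1u\,dp\le\frac14\int_0^1p(1-p)u'^2\,dp,$$

which is Onofri's sharp inequality for functions of latitude on the two-dimensional sphere.

The symmetry can be removed from the finite inequality. Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb C^2$. For $w$ on that sphere, let $e(w)\in\mathbb C^m$ have coordinates $\binom{m-1}{i-1}^{1/2}w_1^{i-1}w_2^{m-i}$. The Husimi function of an $m\times m$ matrix $A$ is $Q_A=e^*Ae$. For $A=\operatorname{diag}(q)$ it equals $Bq(|w_1|^2)$, and $|w_1|^2$ is uniform on $(0,1)$.

**Theorem 2.4.** *Assume that $m\ge2$, that $A$ is positive definite, and that $\Phi$ is as in Theorem 2.2. Then*

$$\int\Phi(Q_A)\,d\sigma\le\frac{m-1}{m+1}\cdot\frac{\operatorname{tr}\Phi(A)}m+\frac2{m+1}\,\Phi\Big(\frac{\operatorname{tr}A}m\Big). \tag{2.11}$$

*Proof.* We use the degree-raising map of Lieb and Solovej (2014). The majorization below is a case of the theorem of Abreu (2026), and we include its short proof.

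Let $U$ and $V$ be the $(m+1)\times m$ matrices whose non-zero entries are $U_{i+1,i}=\sqrt{i/m}$ and $V_{i,i}=\sqrt{(m+1-i)/m}$. Put $A^+=UAU^*+VAV^*$. If $e^+$ denotes the vector $e$ in dimension $m+1$, then $U^*e^+=w_1e$ and $V^*e^+=w_2e$. Hence $Q_{A^+}=Q_A$. Moreover,

$$UU^*+VV^*=I,\qquad U^*U+V^*V=\frac{m+1}m\,I .$$

Let $q_1\ge\dots\ge q_m$ be the eigenvalues of $A$, and let $P$ be an orthogonal projection of rank $r\le m$ in $\mathbb C^{m+1}$. The matrix $C=U^*PU+V^*PV$ has trace $r$ and satisfies $0\le C\le\frac{m+1}mI$. Therefore

$$\operatorname{tr}(PA^+)=\operatorname{tr}(CA)\le\frac{m+1}m\sum_{i<r}q_i+\frac{m+1-r}m\,q_r=q_0^++\dots+q_{r-1}^+ .$$

Also $\operatorname{tr}A^+=\sum_jq_j^+$. Thus $q^+$ majorizes the spectrum of $A^+$, and so (2.4) holds with the spectrum of $A^+$ in place of $q^+$.

In every dimension $m$ we have $\|e\|=1$ and $\int ee^*d\sigma=I/m$, so Jensen's inequality gives $\int\log Q_A\,d\sigma\ge m^{-1}\log\det A$. The iteration used for (2.3) now proves (2.11) for $\Phi=-\log$. Since $Q_{A+tI}=Q_A+t$, the argument of Theorem 2.2 gives the general case. □

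For example, let $\rho$ be an $m\times m$ density matrix, with von Neumann entropy $S$ and Wehrl entropy $S_W=-m\int Q_\rho\log Q_\rho\,d\sigma$. Taking $A=m\rho$ and $\Phi(x)=x\log x$, and using continuity if $\rho$ is singular, we find

$$S_W\ge\frac{m-1}{m+1}\,S+\frac2{m+1}\log m .$$

## 3 Comparison of the Estimators

### 3.1 An exact example

If $mD_i=i$, then

$$\hat H_f^{Spacing}=\frac{\log m!}m,\qquad \hat H_f^{Quantile}=\frac{m\log m}{m-1}-1,\qquad R=\frac{m+1}2 .$$

These spacings are far from equal. Even so, Table 1 shows that (2.2) accounts for most of the difference between the two estimators.

| $m$ | Spacing | Bound (2.2) | Quantile | $\log R$ |
|---|---|---|---|---|
| 2 | 0.3466 | 0.3858 | 0.3863 | 0.4055 |
| 5 | 0.9575 | 1.0045 | 1.0118 | 1.0986 |
| 10 | 1.5104 | 1.5458 | 1.5584 | 1.7047 |

Table 1: The two estimators and the lower bound for linearly increasing spacings.

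### 3.2 The bias of the quantile estimator

Because (2.2) holds for each sample, it bounds the bias without any smoothness assumption.

**Theorem 3.1.** *Assume that*

- *$H_f$ is finite, and the smallest interval carrying $f$ has finite length $L$,*
- *$n=m\nu+1$ for integers $m,\nu\ge2$.*

*Put $d_f=\log L-H_f$, which is positive unless $f$ is uniform on that interval. Then*

$$\mathbb E\hat H_f^{Quantile}-H_f\ge\frac2{m+1}\{\mathbb E\log R-H_f\}-\frac{2+d_f+\log\nu}{\nu-1}. \tag{3.1}$$

*Consequently, if $n\to\infty$ and $m^2\log n=o(n)$, then*

$$\liminf\,(m+1)\{\mathbb E\hat H_f^{Quantile}-H_f\}\ge2d_f . \tag{3.2}$$

*The constant $2$ in (3.2) is best possible.*

*Proof.* Here $\xi_i=X_{(i\nu+1)}$. Let $F$ be the distribution function and put $V_i=F(\xi_i)-F(\xi_{i-1})$, which has the beta$(\nu,n+1-\nu)$ distribution. The digamma bounds $\log x-1/x\le\psi(x)\le\log x$ give

$$\mathbb E\log(mV_i)=\log m+\psi(\nu)-\psi(n+1)\ge-2/\nu. \tag{3.3}$$

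Given the knots $\xi_0,\dots,\xi_m$, the $\nu-1$ observations inside the $i$th cell form an ordered sample from the density $f/V_i$ on that cell. For one draw from this density, the mean of $\log(1/f)$ is at most $\log(D_i/V_i)$. For the knots themselves, Jensen's inequality gives

$$\mathbb E\sum_{i=0}^m\log\frac1{f(\xi_i)}\le(m+1)\log\Big\{\frac1{m+1}\,\mathbb E\sum_{j=1}^n\frac1{f(X_j)}\Big\}\le(m+1)\log(\nu L).$$

Adding the contributions of all $n$ observations,

$$nH_f\le(\nu-1)\sum_{i=1}^m\mathbb E\log(D_i/V_i)+(m+1)\log(\nu L).$$

Since $n=m(\nu-1)+m+1$, this and (3.3) yield

$$\mathbb E\hat H_f^{Spacing}\ge H_f-\frac2\nu-\frac{(m+1)(d_f+\log\nu)}{m(\nu-1)} .$$

Taking expectations in (2.2) proves (3.1). We have $\mathbb E\log R\ge\mathbb E\hat H_f^{Spacing}>-\infty$, so $\mathbb E\log R\to\log L$ by monotone convergence. This proves (3.2).

For sharpness, take $f(x)=2/(1+x)^2$ on $[0,1]$. Its quantile density is $g(p)=2/(2-p)^2$, and

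$$d_f=3\log2-2,\qquad\int_0^1p(1-p)(g'/g)^2\,dp=4d_f .$$

For fixed $m$, as $\nu\to\infty$, the estimator converges almost surely to $\int\log Bq\,dp$, where $q$ consists of the cell averages of $g$. By (2.9) this limit is $H_f+2d_f/m+O(m^{-3/2})$. The estimator is non-positive, so by Fatou's lemma the upper limit of its expectation is no larger. Letting $\nu$ grow fast enough with $m$ gives equality in (3.2). □

In particular, if $m^2\log n=o(n)$, the bias is of larger order than $n^{-1/2}$ at every non-uniform density covered by the theorem.

**Remark 3.1.** *For Poisson weights the corresponding bound follows from known results.* Let $\hat p_i$ be the proportion of a non-negative sample in $(i/k,(i+1)/k]$, and put $S=-\sum_i\hat p_i\log\hat p_i$. The plug-in estimator of Chaubey and Vu (2020) is the entropy of the density $k\sum_i\hat p_ie^{-kx}(kx)^i/i!$. After adding $\log k$, this is the Wehrl entropy of the oscillator state with photon number distribution $(\hat p_i)$. Theorem 7 of De Palma (2018) therefore gives

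$$\hat H_f^{Plugin-Pois}\ge1+\log\{1+s^{-1}(S)\}-\log k,\qquad s(x)=(x+1)\log(x+1)-x\log x .$$

Equality is approached as $(\hat p_i)$ approaches a geometric distribution in entropy and mean. This bound and Theorem 2.1 answer the question of Section 1 for the Poisson and the binomial weights, respectively.
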